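# The Center-Median Trade-off for Several Facilities on a Tree

Claude

*Autonomous unpublished manuscript*

**abstract**

The $p$-facility centdian problem minimizes $\lambda$ times the largest distance to a user plus $1-\lambda$ times the total demand-weighted distance. For one facility on a tree with $n$ vertices, $O(n)$ solutions cover all the values of $\lambda$. We ask how large the trade-off between the two criteria becomes with several facilities. For every fixed $p\ge2$, the number of solutions needed to cover all $\lambda$ on a tree is $\Theta(n^2)$ in the worst case, even on paths with unit demands. The efficient frontier can be far larger. With arbitrary positive demands, its worst-case number of linear pieces on trees is $n^{\Theta(\log p)}$ for $2\le p\le\sqrt n$. On paths with $p$ fixed the exponent is $\log_2p+O(1)$. With unit demands there are only $O(n^3)$ pieces. We also solve the 2-centdian problem on a tree in $O(n\log n)$ time for a given $\lambda$, improving on $O(n^2)$, and in $O(n^2\log n)$ time for all $\lambda$ at once.

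**Keywords:** Location, Centdian, Efficient frontier, Tree.

## 1. Introduction

The centdian criterion combines the worst service distance and the total service distance by means of a weight $\lambda$. A planner seldom knows this weight in advance, and would like to see the available compromises before choosing. One can offer a list containing an optimal solution for every $\lambda$. One can also offer the efficient frontier, which gives the least total distance compatible with each bound on the worst distance. This paper determines how large these two descriptions can be on a tree.

For one facility both are small. Halpern (1976) showed that the compromises on a tree fill the path from the center to the median. Hansen, Labbé and Thisse (1991) described the single facility centdians of a general network for all $\lambda$, and Ogryczak (1997) pointed out that on such networks they can miss efficient solutions.

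For two facilities, Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998) refuted a claim of Hooker, Garfinkel and Chen (1991) by showing that the radius of one facility can dictate the position of the other. They proved that the optimal radius can be taken from a set of canonical distances, which has size $O(n^2)$ on a tree. They also gave an $O(n^2)$ algorithm for trees, the fastest that we know of. Tamir, Pérez-Brito and Moreno-Pérez (1998) used candidate radii to obtain a polynomial algorithm on trees for every $p$. These results leave open whether one instance can really need quadratically many radii, and what the frontier looks like between two of them.

We show that a path with unit demands and two facilities can need $\Omega(n^2)$ radii as $\lambda$ varies. Our main result is that, with general demands and $p$ growing, the frontier has superpolynomial size even on a path. The proof realizes a parametric shortest path problem by means of facilities on a line. The recursion producing the breakpoints is adapted from Carstensen (1983), Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019). The matching upper bounds use the halving idea of Gusfield (1980).

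Section 2 fixes the notation and collects known facts. Section 3 contains the quadratic example, and section 4 the bounds on the frontier. The algorithms are in section 5 and the conclusions in section 6. The two lemmas behind the main result are proved in the appendix.

## 2. Formulation of the problem.

Let $T=(V,E)$ be a tree with $n\ge2$ vertices and positive edge lengths. Each user $u\in U\subseteq V$ has a demand $w_u>0$. Facilities may be placed at vertices or inside edges. For a collection $X$ of points and $S\subseteq U$, let

$$f_c(S;X)=\max_{u\in S}d(X,u),\qquad f_m(S;X)=\sum_{u\in S}w_u\,d(X,u).$$

We omit $S$ when $S=U$, and put $f_\lambda=\lambda f_c+(1-\lambda)f_m$. The center criterion is unweighted throughout. Unit demands give the model of Pérez-Brito et al. (1998).

With $X$ ranging over collections of $p$ points, define

$$Z_p(\lambda)=\min_X f_\lambda(X),\qquad M_p(r)=\min\{f_m(X):f_c(X)\le r\}.$$

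We call $M_p$ the **frontier**. The efficient pairs of objective values are the points $(r,M_p(r))$ such that $M_p(r')>M_p(r)$ for all $r'<r$. The number of **pieces** of a function is the least number of intervals that cover its finite domain and on each of which it is affine. The number of pieces of $Z_p$ is the length of a shortest list containing a centdian for every $\lambda\in[0,1]$.

For a nonempty $S\subseteq U$, let $\operatorname{rad}(S)$ be half of its diameter. Let $v_S$ be a median vertex of $S$, and $z_S$ a user of $S$ farthest from $v_S$. For $r\ge0$, let $x_S(r)$ be the point of the path from $z_S$ to $v_S$ at distance $\min\{r,d(z_S,v_S)\}$ from $z_S$, and put

$$g_S(r)=f_m(S;x_S(r)).$$

Since $f_m(S;\cdot)$ is convex along paths, $g_S$ is convex and nonincreasing. For the empty set we take radius $0$ and $g_S=0$. The first lemma restates Halpern's description.

**Lemma 1.** *One facility can serve $S$ within radius $r$ if and only if $r\ge\operatorname{rad}(S)$. The least median cost is then $g_S(r)$, attained at $x_S(r)$.*

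**Proof.** If $c$ is the center of $S$, then $f_c(S;x)=\operatorname{rad}(S)+d(x,c)$ for every point $x$. Thus the feasible points form a ball around $c$. Moreover $c$ lies on the path from $z_S$ to $v_S$, at distance $\operatorname{rad}(S)$ from $z_S$. Hence $x_S(r)$ is the point of the ball nearest to $v_S$. Every path from the ball to $v_S$ passes through it, and convexity gives the result. ◇

Assign every vertex to its nearest facility, breaking ties by the smallest index. The classes are connected. Therefore

$$M_p(r)=\min\sum_S g_S(r).\tag{1}$$

Here the minimum is over the deletions of at most $p-1$ edges, $S$ runs over the user sets of the components, and each of them must satisfy $\operatorname{rad}(S)\le r$.

Let $R=\{d(u,v),\ d(u,v)/2:u,v\in V\}$. This set contains the canonical distances, and $|R|\le n^2$. It divides $[0,\infty)$ into at most $n^2$ **canonical intervals**, closed on the left and open on the right. All the values $\operatorname{rad}(S)$ and all the breakpoints of the functions $g_S$ belong to $R$. So on a canonical interval each deletion in (1) is either always infeasible or has affine cost. This gives the following statement, implicit in the papers on candidate radii cited above.

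**Proposition 1.** *On each canonical interval $M_p$ is infinite or concave. Moreover*

$$Z_p(\lambda)=\min\{\lambda r+(1-\lambda)M_p(r):r\in R,\ M_p(r)<\infty\},$$

*so $Z_p$ has at most $n^2$ pieces.*

Our examples are paths, described by placing users on the real line. We shall use repeatedly that, for $x\le u\le x'$,

$$\min\{u-x,\ x'-u\}=\frac{x'-x}{2}-\Big|u-\frac{x+x'}2\Big|.\tag{2}$$

## 3. The quadratic example.

**Theorem 1.** *For every $p\ge2$ and $N\ge1$ there is a path with $O(N)+p$ vertices, all of them users with unit demand, for which $Z_p$ has more than $2N^2$ pieces.*

The example consists of arithmetic progressions. Their densities are balanced so that two facilities have many equally good positions for each separation. A slight stretching of the progressions then makes these positions optimal one after another.

**Proof.** We first take $p=2$ and allow integer demands and coincident users. Let $D=2N+1$, let $\varepsilon\ge0$ be small, and put $\gamma=\varepsilon(1-\frac1{16N})$. Place the following users, where $L$ is large and $u$ always satisfies $|u|\le D+1$.

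| Group | Positions | Demand of each user |
|---|---|---|
| (a) | $-L+u$, with $u$ an even integer | $3$ |
| (b) | $-L+(1+4\gamma)u$, with $u$ an odd integer | $1$ |
| (c) | $L+(1+\gamma)u$, with $u\in\mathbb Z+\frac12$ | $2$ |
| (d) | $(1+\varepsilon)u$, with $u\in\mathbb Z+\frac12$ | $4$ |
| (e) | $\pm(L+D)$ | $24N$ |
| (f) | the four points $\pm L\pm D$ | $H$ |

Here $H=10(W+40N)$, where $W$ is the total demand of (a)–(e). The whole demand is $O(N)$, and that of group (d) is $16N+16$.

Fix integers $m,j_0\in[-N,N]$ of the same parity. There are more than $2N^2$ such pairs. Put

$$\eta=\frac{j_0}{2N},\qquad \nu=8m+\eta,\qquad \mu=32N-16-\nu .$$

Then $|\eta|\le\frac12$ and $5\le\mu\le40N$. We minimize $\mu f_c+f_m$, which corresponds to $\lambda=\mu/(1+\mu)$.

*Position of the facilities.* The solution $(-L,L)$ costs at most $(\mu+W)L$ plus a term independent of $L$. A user of (f) at distance at least $L/4$ from both facilities would cost at least $HL/4$, which is more for large $L$. So in an optimal solution one facility $-L+\alpha$ serves the left pair of (f), and the other facility $L+\beta$ serves the right pair.

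These pairs cost $2H\max\{D,|\alpha|\}$ and $2H\max\{D,|\beta|\}$. The rest of the objective is $(\mu+W)$-Lipschitz in each facility. Hence $|\alpha|,|\beta|\le D$.

Put $c=(\alpha+\beta)/2$ and $\rho=(\beta-\alpha)/2$. The farthest user belongs to (d), and (2) gives

$$f_c=L+\rho-\tfrac{1+\varepsilon}2+\operatorname{dist}(c,(1+\varepsilon)\mathbb Z).$$

Let $A_1(\alpha)$ be the median cost of (a) and (b), and $A_2(\beta)$ that of (c). Let $A_0(c)$ be the weighted sum of the distances from $c$ to (d). By (2), group (d) costs $(16N+16)(L+\rho)-A_0(c)$. Group (e) costs $48N(D-\rho)$. Up to a constant, the objective is therefore

$$\Phi_\varepsilon=-\nu\rho+A_1(\alpha)+A_2(\beta)-A_0(c)+\mu\operatorname{dist}(c,(1+\varepsilon)\mathbb Z).$$

Two elementary formulas evaluate these sums, up to additive constants and in the range that we need. For a symmetric progression of half-integer multiples of $h$, the sum of the distances from $x$ is

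$$2lx-hl^2\qquad\text{if }|x-lh|\le h/2,\ l\in\mathbb Z.\tag{3}$$

For a symmetric progression of even integers it is

$$2i^2+2i(x-2i)+|x-2i|\qquad\text{if }|x-2i|\le1,\ i\in\mathbb Z.\tag{4}$$

*The case $\varepsilon=0$.* Write $\|x\|=\operatorname{dist}(x,\mathbb Z)$ and $s=\operatorname{dist}(\alpha,2\mathbb Z)$. Omitting constants, (3) and (4) give

$$A_1=2\alpha^2+3s-2s^2,\qquad A_2=2\beta^2-2\|\beta\|^2,\qquad A_0=4c^2-4\|c\|^2 .$$

Consequently, again up to a constant,

$$\Phi_0=4(\rho-m)^2-\eta(\rho-m)+\big[3s-2s^2-2\|\beta\|^2+4\|c\|^2+\mu\|c\|\big].$$

Since $\beta=2c-\alpha$, we have $\|\beta\|^2\le\|\alpha\|^2+2\|c\|\le s(1-s)+2\|c\|$. The bracket is thus at least $s+\|c\|$, which is at least $\|\rho\|$.

If $|\rho-m|\le\frac12$, it follows that $\Phi_0\ge4(\rho-m)^2+\frac12(s+\|c\|)$. If $|\rho-m|>\frac12$, the first two terms already have a positive sum. Hence the minimizers are exactly the points of the square $|\alpha|,|\beta|\le D$ with

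$$\alpha=2i,\qquad \beta=2k,\qquad k-i=m,\qquad i,k\in\mathbb Z.$$

They are interior points because $D$ is odd. We index them by $j=i+k$, which is their value of $c$. The index $j_0$ occurs among them.

*The case of small $\varepsilon>0$.* By uniform convergence, every minimizer of $\Phi_\varepsilon$ is near one of these points. In a neighbourhood of the point $j$ that does not depend on $\varepsilon$, formulas (3) and (4) give

$$\Phi_\varepsilon=\text{constant}+3|\alpha-2i|+\mu|c-(1+\varepsilon)j|+\eta(\alpha-c).$$

Its only minimizer there is $\alpha=2i$, $c=(1+\varepsilon)j$. At this point $\beta=2k+2\varepsilon j$ and $\rho=m+\varepsilon j$. Up to a constant independent of $j$,

$$\begin{aligned}A_1+A_2-A_0&=8(1-\gamma)(i^2+k^2)+16\varepsilon kj-4(1+\varepsilon)j^2\\&=4(1-\gamma)m^2+8\varepsilon mj+4(\varepsilon-\gamma)j^2.\end{aligned}$$

After subtracting $\nu\rho$, the part that depends on $j$ is

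$$4(\varepsilon-\gamma)j^2-\eta\varepsilon j=\frac{\varepsilon}{4N}\big((j-j_0)^2-j_0^2\big).$$

So the optimal solution is unique, and its radius is $L-\frac{1+\varepsilon}2+m+\varepsilon j_0$. One small $\varepsilon$ works for all the pairs $(m,j_0)$ and makes these radii distinct. No solution is optimal for two of the chosen values of $\lambda$, so no two of them lie in a common piece.

For $p>2$, add $p-2$ users so distant from each other and from the rest that each receives its own facility. Finally, replace every user of demand $w$ by $w$ nearby unit users, all at distinct positions. This changes $Z_p$ uniformly by as little as we wish. Between consecutive chosen values of $\lambda$, the function $Z_p$ was strictly above its chord at the midpoint. These finitely many strict inequalities persist, and so does the bound on the number of pieces. ◇

## 4. The size of the frontier.

The minimum of $\lambda r+(1-\lambda)M_p(r)$ is attained at an end of a piece of $M_p$. Thus theorem 1 also gives frontiers with $\Omega(n^2)$ pieces. Further facilities cannot raise the order of the number of centdians, but they do enlarge the frontier.

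**Theorem 2.** *Let $p\ge4$ and $n\ge32p\log_2p$. There is a path with at most $n$ vertices and positive demands whose frontier has at least*

$$\Big\lfloor\frac{n}{16p\log_2p}\Big\rfloor^{\lfloor\log_2p\rfloor-1}$$

*pieces in an interval on which it is strictly decreasing and concave.*

The idea is to arrange the facilities in pairs. Large demands pull the two facilities of a pair apart, while a row of users between them must remain covered. The pair then behaves as a rigid bar, which can be centered on any gap of the row. Additional users set the cost of each position and couple neighbouring bars.

To state this precisely, call a **chain** of length $q$ and width $Y\ge1$ a function

$$F(y;t)=\sum_{k=1}^q\big(a_k(y_k)+t\,b_k(y_k)\big)-\sum_{k=1}^{q-1}J_k\,y_ky_{k+1},$$

where $y\in\{-Y,\dots,Y\}^q$ and $t\in[0,1]$. The $a_k$ and $b_k$ are arbitrary real functions, and the $J_k$ are real constants. Put $F^*(t)=\min_yF(y;t)$.

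**Lemma 2.** *For all integers $m\ge1$ and $B\ge2$, there is a chain of length $2^m$ and width $2mB$ such that $F^*$ has at least $B^m$ pieces.*

**Lemma 3.** *For every chain of length $q$ and width $Y$, there are a number $L$ and a path with at most $15qY$ vertices and positive demands such that $M_{2q}(L+t/4)-F^*(t)$ is affine on $[0,1]$. Moreover $M_{2q}$ is strictly decreasing on $[L,L+\frac14]$.*

Both lemmas are proved in the appendix.

**Proof of theorem 2.** Take $m=\lfloor\log_2p\rfloor-1$ and $B=\lfloor n/(16p\log_2p)\rfloor$, and apply lemma 3 to the chain of lemma 2. Add $p-2^{m+1}$ distant users, each of which needs its own facility. The number of vertices is at most $30\cdot2^mmB+p\le16pmB\le n$. On $[L,L+\frac14]$ the frontier is concave and has as many pieces as $F^*$. ◇

All the breakpoints inside this interval are efficient. By concavity, none of them is a centdian for any $\lambda$. We now show that the growth in theorem 2 is of the right kind.

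**Theorem 3.** *Let $p\ge2$. The number of pieces of $M_p$ is at most:*

1. *$n^2(n+1)$ on a tree with unit demands;*
2. *$n^2(2n)^{\lceil\log_2p\rceil}$ on a path with arbitrary demands;*
3. *$n^{O(\log p)}$ on a tree with arbitrary demands.*

**Proof.** We count the pieces in one canonical interval $I$ and multiply by $n^2$. For concave piecewise linear functions, the number of pieces of a sum or of a minimum is at most the total number of pieces of its terms.

1) The slopes of $g_S$ are integers in $[-|S|,0]$. Thus the concave function $M_p$ has at most $n+1$ slopes on $I$.

2) Let $K(p)$ bound the number of pieces on $I$ for any set of consecutive users and at most $p$ facilities. Then $K(1)=1$. By (1), the problem with $p$ facilities is the minimum, over at most $n$ splits of the users, of the sum of two problems with $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$ facilities. Hence we may take $K(p)=2nK(\lceil p/2\rceil)$.

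3) We may assume $p\le n$. For $r\in I$, the point $x_S(r)$ is either a fixed vertex or the point of a fixed edge at distance $r$ from a fixed vertex $z$. Call these at most $n^2$ possibilities *sites*. The distance from a site to a user $u$ is a distance between vertices, or $r$ plus a constant, or $d(z,u)-r$. In each case the condition that it be at most $r$ holds on all of $I$ or nowhere on $I$. So the cost of assigning $u$ to a site is affine or identically infinite. Vertices that are not users have cost zero.

Expand the vertices of degree greater than three into paths of copies, giving cost zero to the extra copies. The resulting tree has at most $2n$ vertices and maximum degree three. Label its vertices with sites, and call an edge *cut* if its ends have different labels. Then $M_p(r)$ is the least cost of a labelling with at most $p-1$ cut edges. Indeed, (1) supplies such a labelling, and every such labelling uses at most $p$ sites.

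If a labelling has $k$ cut edges, some edge has at most $2k/3$ of them on each side. Otherwise, orient every edge towards a side with more than $2k/3$. At a sink, each of the at most three branches, with its attaching edge, would contain fewer than $k/3$ cut edges, which is impossible.

Now let $K(k)$ be the largest number of pieces for a labelling problem on a subtree, with any affine or infinite costs and a budget of at most $k$ cut edges. Clearly $K(0)\le n^2$, and the same bound holds for a single vertex. For $k\ge1$, enumerate the separating edge, the labels of its ends, and budgets at most $2k/3$ for the two sides that are compatible with the total budget. A prescribed label is enforced by infinite costs, and the two sides are then independent. Hence

$$K(k)\le 2n\cdot n^4\cdot p^2\cdot2K(\lfloor2k/3\rfloor).$$

This gives $K(p-1)=n^{O(\log p)}$. ◇

Theorems 1–3 show that, with arbitrary demands, the worst-case size of the frontier on trees is $n^{\Theta(\log p)}$ for $2\le p\le\sqrt n$. On paths with fixed $p$, the exponent of $n$ lies between $\lfloor\log_2p\rfloor-1$ and $\lceil\log_2p\rceil+2$.

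## 5. The algorithms.

We return to $p=2$, with arbitrary demands and arithmetic operations at unit cost. An edge $e$ splits the users into two sets $S$ and $S'$. Put

$$G_e(r)=\lambda r+(1-\lambda)\big(g_S(r)+g_{S'}(r)\big),\qquad r_e=\max\{\operatorname{rad}(S),\operatorname{rad}(S')\}.$$

By (1), $Z_2(\lambda)=\min_e\min_{r\ge r_e}G_e(r)$. Pérez-Brito et al. (1998) also examine every edge, and spend linear time on each. We show that logarithmic time is enough.

**Algorithm F2CD.**

**Step 0.** Root and preprocess the tree. Perform steps 1 to 3 for every edge $e$.

**Step 1.** Find $\operatorname{rad}(S)$, $v_S$ and $z_S$, and the same data for $S'$.

**Step 2.** Find the smallest minimizer $r^*$ of $G_e$ on $[0,\infty)$.

**Step 3.** Put $r=\max\{r^*,r_e\}$. Record $G_e(r)$ and the pair $(x_S(r),x_{S'}(r))$. The facility of an empty set is placed anywhere.

**Step 4.** Return the recorded pair with the least value.

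**Proposition 2.** *Algorithm F2CD finds a 2-$\lambda$-centdian of a tree in $O(n\log n)$ time.*

**Proof.** Correctness follows from lemma 1 and the convexity of $G_e$. We describe the implementation.

*Step 0.* Build structures for lowest common ancestors and level ancestors (Bender and Farach-Colton, 2000, 2004). After linear preprocessing they give, in constant time, the distance between two vertices and the $j$-th vertex of the path joining them.

Two traversals compute $f_m(U;v)$ for every vertex $v$. They also compute, for each side of each edge, its total demand and its median cost at its own end of the edge. If $a$ is the end of $e$ on the side of $S'$, then for a vertex $v$ on the side of $S$,

$$f_m(S;v)=f_m(U;v)-f_m(S';a)-d(v,a)\sum_{u\in S'}w_u .$$

This value is thus available in constant time.

In a tree, a diametral pair of the union of two sets can be chosen among the four members of their diametral pairs. So in linear time we obtain a diametral pair of the users of every rooted subtree, and of every prefix and suffix of the preorder. We also store the prefix sums of the demands in preorder.

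*Step 1.* Each side of $e$ is a rooted subtree or the union of a prefix and a suffix. Its diametral pair and its radius therefore take constant time.

By binary search, find the first vertex $u^*$, in the preorder of that side, at which the accumulated demand reaches half of the demand of $S$. The deepest vertex whose descendants in that side, itself included, carry more than half of the demand is a median (Goldman, 1971). These descendants are consecutive in the order, so they include $u^*$. Hence a median lies on the path from $u^*$ to the top vertex of the side. Since $f_m(S;\cdot)$ is convex along this path, a second binary search finds one. The member of the diametral pair farther from it serves as $z_S$.

*Step 2.* The breakpoints of $g_S$ lie in the sorted list of distances from $z_S$ to the vertices of its path to $v_S$. Any entry of this list, and the right slope of $g_S$ there, is available in constant time. The same holds for $S'$, with the list $\{0\}$ for an empty set. The number $r^*$ belongs to one of the two lists. We classify the entries as smaller than $r^*$ or not.

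Take the middle unclassified entry of each list, say $r_1$ for $S$ and $r_2$ for $S'$. By symmetry let $r_1\le r_2$. Using right derivatives, compute

$$\sigma=\lambda+(1-\lambda)\big(g_S'(r_1)+g_{S'}'(r_2)\big).$$

By convexity, $G_e'(r_1)\le\sigma\le G_e'(r_2)$. If $\sigma<0$ then $r^*>r_1$, and otherwise $r^*\le r_2$. In either case half of the remaining entries of one list are classified.

After $O(\log n)$ rounds one list is exhausted. We then know an interval containing $r^*$ on which the corresponding function is affine. An entry of the other list is now classified in constant time, by comparison with that interval or by the sign of $G_e'$. An ordinary binary search finishes the step.

*Step 3* takes one more binary search in each list. Thus every edge costs $O(\log n)$. ◇

For $\lambda=0$ this matches the $O(n\log n)$ bound of Gavish and Sridhar (1995) for the 2-median.

**Proposition 3.** *A shortest list containing a 2-$\lambda$-centdian of a tree for every $\lambda$ can be computed in $O(n^2\log n)$ time. Every algorithm that writes such a list needs $\Omega(n^2)$ time in the worst case.*

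**Proof.** For each edge $e$, merge the two lists of step 2. Record the line $\lambda\mapsto G_e(r)$ for $r=r_e$ and for every entry $r>r_e$. This takes $O(n)$ time per edge. The lower envelope of these $O(n^2)$ lines is $Z_2$, and it is computed in $O(n^2\log n)$ time. The lower bound follows from theorem 1. ◇

## 6. Conclusions.

With one facility on a tree, the list of centdians and the efficient frontier are essentially the same object, of linear size. With two or more facilities, quadratically many canonical distances may be needed as $\lambda$ varies, and that order always suffices. With general demands, however, the frontier keeps growing with $p$ and reaches size $n^{\Theta(\log n)}$. Thus no polynomial algorithm can write the frontier piece by piece, even on paths, although every centdian can be found in polynomial time.

Two gaps remain. For unit demands the worst-case size of the frontier lies between $\Omega(n^2)$ and $O(n^3)$. For general demands we do not know whether branching raises the exponent on trees beyond $\log_2p+O(1)$.

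## 7. Appendix.

### Proof of lemma 2.

The recursion reads one more digit of $t$ each time the length is doubled. Its invariant is modelled on the shortest path constructions cited in the introduction. The point to check is that consecutive variables need interact only through a product that does not depend on $t$.

Fix $Y=2mB$. Let $P$ be the set of midpoints of the $B^m$ equal subintervals of $[0,1]$. For $t\in P$, let $\delta_1,\dots,\delta_m$ be its first digits in base $B$, and put $\tau_i=\sum_{l\le i}\delta_lB^{-l}$. Define vectors $e_i=e_i(t)\in\mathbb Z^{2^i}$ by

$$e_0=(0),\qquad e_{i+1}=\big(e_i,\ (\sigma_i+\delta_{i+1})\mathbf 1-e_i\big),$$

where $\sigma_i$ is the last entry of $e_i$.

The first entry is always $0$, and $\sigma_{i+1}=\delta_{i+1}$. Hence the entries of $e_i$ have absolute value at most $2iB$, and $e_m(t)$ determines all $m$ digits. We say that $y$ is a *translate* of $e_i$ if $y=y_1\mathbf 1+e_i$.

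**Claim.** *For $0\le i\le m$, every real $\kappa$ and every $K>0$, there are a chain $F$ of length $2^i$ and width $Y$, and a function $C$ on $P$, such that for all $t\in P$:*

- *$F(y;t)=C(t)+\kappa\tau_iy_1$ if $y$ is a translate of $e_i(t)$;*
- *$F(y;t)\ge C(t)+K$ otherwise.*

For $i=0$ take $F=C=0$. Assume the claim for some $i<m$, and put $q=2^i$ and $Q=B^{i+1}$. We shall choose a large $H$ and then a large $K'$. Let $(F_1,C_1)$ and $(F_2,C_2)$ be given by the claim with gap $K'$ and with the coefficients

$$\kappa_1=\kappa-2HQ,\qquad\kappa_2=-2HQ.$$

For vectors $y,z$ of length $q$, write $\Delta=z_1-y_q$ and define

$$F(y,z;t)=F_1(y;t)+F_2(-z;t)+H(\Delta^2+\Delta-2Qt\Delta)+\frac{\kappa}{Q}\Delta y_q .$$

The last two terms expand into terms in one variable, affine in $t$, and a constant multiple of $y_qz_1$. So $F$ is a chain. The vector $(y,z)$ is a translate of $e_{i+1}$ exactly when $y$ and $-z$ are translates of $e_i$ and $\Delta=\delta_{i+1}$.

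**Case 1).** Both $y$ and $-z$ are translates of $e_i$.

Then $y_q=y_1+\sigma_i$ and $z_1=y_1+\sigma_i+\Delta$. Substitution gives

$$F=C_1+C_2+2HQ\tau_i\sigma_i+H\psi(\Delta)+\frac{\kappa\sigma_i\Delta}{Q}+\kappa\Big(\tau_i+\frac\Delta Q\Big)y_1,$$

where $\psi(\Delta)=\Delta^2+\Delta-2\theta\Delta$ and $\theta=Q(t-\tau_i)$.

We have $\psi(\Delta)-\psi(\Delta-1)=2(\Delta-\theta)$, and $\theta$ is not an integer. Thus the only integer minimizer of $\psi$ is $\lfloor\theta\rfloor=\delta_{i+1}$. Define

$$C=C_1+C_2+2HQ\tau_i\sigma_i+H\psi(\delta_{i+1})+\frac{\kappa\sigma_i\delta_{i+1}}Q .$$

If $\Delta=\delta_{i+1}$, then $F=C+\kappa\tau_{i+1}y_1$, as required. Otherwise $F-C$ is a positive multiple of $H$ plus terms independent of $H$ and $K'$. There are finitely many choices of $t,y,z$, so one large $H$ gives $F\ge C+K$ for all of them.

**Case 2).** One of $y$ and $-z$ is not a translate of $e_i$.

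One of the differences $F_1-C_1$ and $F_2-C_2$ is then at least $K'$. The other is at least $-(|\kappa_1|+|\kappa_2|)Y$. The remaining terms of $F-C$ do not depend on $K'$. A large $K'$ therefore gives $F\ge C+K$, and the claim is proved.

Apply the claim with $i=m$ and $\kappa=0$. The vector $e_m(t)$ lies in the domain of the chain, so the minimizers at $t\in P$ are precisely its translates in that domain. Different points of $P$ thus have no common minimizer. Every piece of $F^*$ is attained throughout by one vector, so it contains at most one point of $P$. ◇

### Proof of lemma 3.

Changing the signs of $y_2,\dots,y_q$ successively where necessary, we may assume that all $J_k\ge0$. Write $s=t/4$ and $r=L+s$.

*The path.* Block $k$ has its origin at $3Lk$, for $1\le k\le q$. In coordinates relative to this origin it contains the following users.

- *Middle users* at $j+\frac12$, with demands $w_j^0$, for $-Y\le j<Y$, and two more at $\pm(Y+\frac12)$ with demand $1$.
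- *Side users* at $-L+j$ and $L+j+1$, with demands $w_j^-$ and $w_j^+$ respectively, for $-Y\le j<Y$.
- Two *anchors* at $-(L+Y+1)$ and $L+Y+1$, with demands $H+h$ and $H-h$ respectively.
- If $k<q$ and $J_k>0$, *link users* at $\frac32L+\frac i2$, with demand $J_k$, for the integers $|i|\le2Y$.

The numbers $w_j^0$, $w_j^\pm$ and $h$ depend on the block. A block has at most $10Y+5\le15Y$ users.

For $y\in\{-Y,\dots,Y\}^q$, the *standard solution* $X(y)$ has two facilities in block $k$, at $y_k\pm(r+\frac12)$. For large $L$ its radius is $r$.

*The cost of a standard solution.* In this computation we ignore affine functions of $s$ that do not depend on $y$.

For an integer $v$ with $|v|\le2Y$, the sum $\sum_{|i|\le2Y}|i-v|$ equals $v^2$ plus a constant. By (2), the link users of block $k$ therefore cost

$$\tfrac12J_k\big[(4Y+1)(y_{k+1}-y_k)-(y_k+y_{k+1})^2\big].$$

This is $-J_ky_ky_{k+1}$ plus terms in one variable. It remains to make the other users of block $k$ cost $a(v)+s\,b(v)$, where $v=y_k$, for prescribed functions $a$ and $b$ that do not depend on $H$ or $L$.

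The anchors cost $H(2Y+1-2s)+2hv$. By (2), a middle user at $u$ is served at distance $r+\frac12-|u-v|$. Thus only the side users have a coefficient of $s$ that depends on $v$. When $v$ passes from $j$ to $j+1$, each facility crosses one side user, and this coefficient changes by $2(w_j^+-w_j^-)$. We therefore require

$$2(w_j^+-w_j^-)=b(j+1)-b(j).\tag{5}$$

The two extreme middle users together have a cost independent of $v$. At $s=0$ the middle users, side users and anchors thus cost, up to a constant,

$$2hv+\sum_{j=-Y}^{Y-1}\omega_j\,\big|v-j-\tfrac12\big|,\qquad\text{where }\omega_j=w_j^++w_j^--w_j^0 .$$

The second difference of this expression at $v$ is $\omega_{v-1}+\omega_v$, for $-Y<v<Y$. Choose the $\omega_j$ successively to match the second differences of $a$, and then choose $h$ to match its linear part. Finally, choose positive $w_j^\pm$ satisfying (5) and so large that $w_j^0=w_j^++w_j^--\omega_j$ is positive.

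With these demands, $f_m(X(y))-F(y;t)$ is an affine function of $t$ independent of $y$.

*Every optimal solution is standard.* Let $W$ be the total demand of the users other than the anchors, plus the sum of $2|h|$ over the blocks. Take $H=100W$, and then take $L$ large. The function $f_m$ is $H$ times the sum of the service distances of the anchors, plus a remainder that is $W$-Lipschitz in each facility.

A standard solution costs at most $WL$ plus a term independent of $L$. An anchor at distance at least $L/10$ from all the facilities would cost more than $9WL$. The $2q$ anchors are at least $L-2Y-2$ apart. Hence, in an optimal solution of radius at most $r$, each anchor has its own facility within distance $L/10$.

For such solutions all the side users, link users and anchors are covered within radius $r$. The middle users of a block can be covered only by its two facilities $x<x'$. In the coordinates of the block, put

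$$\xi=x+r,\qquad\zeta=x'-r,\qquad D=Y+1-s.$$

Feasibility means that no middle user $u$ satisfies $\xi<u<\zeta$. The service distances of the two anchors are $|\xi+D|$ and $|\zeta-D|$.

Since $H>W$, any small feasible movement of a facility towards its anchor lowers the cost. Increasing $\xi$ or decreasing $\zeta$ preserves feasibility, so $\xi\ge-D$ and $\zeta\le D$. If $\xi\ge\zeta$, one of the facilities could move slightly outwards, towards its anchor. So $\xi<\zeta$. For the same reason, $\xi$ is $-D$ or a middle user, and $\zeta$ is $D$ or a middle user.

Thus $(\xi,\zeta)$ is one of the intervals into which the middle users divide $(-D,D)$. The two anchor distances add up to $2D-(\zeta-\xi)$. The two extreme intervals have length $\frac12-s$, and the others have length $1$.

Replacing an extreme interval by its neighbour moves each facility by at most $1$. It saves at least $H/2$ in the anchor term and adds at most $2W$ to the remainder. Hence no extreme interval occurs. In every block, then, $(\xi,\zeta)=(y_k-\frac12,y_k+\frac12)$ for an integer $|y_k|\le Y$, and the solution is standard.

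Consequently $M_{2q}(L+s)=\min_yf_m(X(y))$, which differs from $F^*(4s)$ by an affine function. Each $f_m(X(y))$ has slope at most $-2qH+2qW<0$ in $s$, so the minimum is strictly decreasing. ◇
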